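\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\vec}{\mathbf}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rF}{\vec{r}^{\mathrm{F}}}
\newcommand{\rG}{\vec{r}^{\mathrm{G}}}

\title{Simultaneous near-optimality of the full orthogonalization method on a disk of shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Meurant proved that some residual of the full orthogonalization method (FOM) up to step $k$ is within a factor $\sqrt{k+1}$ of the $k$th GMRES residual. We show that one FOM step serves a whole disk of shifted systems $(\vec{A}-z\vec{I})\vec{x}=\vec{b}$. For any nonsingular $\vec{A}$ and any $\rho<1/2$, there is a $j\le k$ at which FOM is within a factor $C(\rho)\sqrt{k+1}$ of $k$ steps of GMRES for every $|z|\le\rho\,\sigma_{\min}(\vec{A})$. Here $C(\rho)$ is explicit and $C(0)=1$. Over complex matrices, $C(\rho)$ is optimal as $k\to\infty$, and so is the radius $1/2$: beyond it the factor can grow exponentially in $k$. For Hermitian $\vec{A}$, every $\rho<1$ is admissible and the factor is at most a $\rho$-dependent multiple of $\min\{k+1,\kappa(\vec{A})\}^{1/2}$. As a consequence, one Arnoldi iterate is near-optimal for all proper rational functions of degree $m\le k+1$ with poles inside the disk, compared with the Krylov subspace of dimension $k-m+1$ and with a factor exponential in $m$.
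\end{abstract}

\noindent\textbf{Key words.} Full orthogonalization method, GMRES, shifted systems, matrix functions

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F60

\section{Introduction}

The \emph{full orthogonalization method} (FOM) \cite{saad81} and the \emph{generalized minimal residual method} (GMRES) \cite{saadschultz} can both treat a family of shifted systems
\begin{equation}\label{eq:shifted}
(\vec{A}-z\vec{I})\vec{x}=\vec{b}
\end{equation}
with one Arnoldi process, since the Krylov subspace
\[
\mathcal{K}_k:=\operatorname{span}\{\vec{b},\vec{A}\vec{b},\ldots,\vec{A}^{k-1}\vec{b}\},\qquad \mathcal{K}_0:=\{\vec{0}\},
\]
does not depend on $z$. Throughout, $\vec{A}$ is a nonsingular real or complex matrix, $\vec{b}\neq\vec{0}$, initial guesses are zero, and arithmetic is exact. We write $\sigma$ for the smallest singular value of $\vec{A}$ and $\kappa=\|\vec{A}\|_2/\sigma$ for its condition number.

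The Arnoldi process yields orthonormal columns $\vec{Q}_k=[\vec{q}_1,\ldots,\vec{q}_k]$ and a Hessenberg matrix $\vec{H}_{k+1,k}$ with $\vec{A}\vec{Q}_k=\vec{Q}_{k+1}\vec{H}_{k+1,k}$. Let $\vec{H}_j=\vec{Q}_j^*\vec{A}\vec{Q}_j$. The iterates for \eqref{eq:shifted} are
\[
\vec{x}_j^{\mathrm{F}}(z):=\|\vec{b}\|_2\,\vec{Q}_j(\vec{H}_j-z\vec{I})^{-1}\vec{e}_1,
\qquad
\vec{x}_j^{\mathrm{G}}(z):=\operatorname*{argmin}_{\vec{x}\in\mathcal{K}_j}\|\vec{b}-(\vec{A}-z\vec{I})\vec{x}\|_2,
\]
and we call their residuals $\rF_j(z)$ and $\rG_j(z)$. Thus GMRES minimizes separately for each shift. If $z$ is a Ritz value, that is, an eigenvalue of $\vec{H}_j$, we set $\|\rF_j(z)\|_2=\infty$. We assume that $\dim\mathcal{K}_{k+1}=k+1$. Otherwise the process terminates at a step $j\le k$, where FOM is exact for all $|z|<\sigma$.

Although individual FOM residuals can be arbitrarily large, Chen and Meurant \cite{chenmeurant} proved that
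\begin{equation}\label{eq:CM}
\min_{0\le j\le k}\|\rF_j(0)\|_2\le\sqrt{k+1}\;\|\rG_k(0)\|_2,
\end{equation}
and that equality can occur. Their bound applies to each shift in turn, but the good index $j$ then depends on $z$. This is an obstacle in the application that motivates \eqref{eq:CM}. The Arnoldi approximation to $f(\vec{A})\vec{b}$ is an integral of FOM iterates over many shifts, all taken at the \emph{same} step; see Section~\ref{sec:fAb}.

We therefore ask on how large a disk of shifts a single FOM step is guaranteed to be near-optimal. The critical radius for general matrices turns out to be $\sigma/2$, independently of $k$ and $\kappa$.

\section{Convergence bounds}

Our main result is the following strengthening of \eqref{eq:CM}.

\begin{theorem}\label{thm:main}
Let $0\le\rho<1/2$ and
\[
C(\rho):=\frac{1}{1-2\rho}\sqrt{\frac{1-\rho}{1+\rho}}.
\]
For every $k\ge1$ there is an index $0\le j\le k$ such that
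\[
\|\rF_j(z)\|_2\le C(\rho)\sqrt{k+1}\;\|\rG_k(z)\|_2
\qquad\text{for all complex $z$ with } |z|\le\rho\sigma .
\]
In particular, step $j$ has no Ritz value in this disk.
\end{theorem}

The case $\rho=0$ is exactly \eqref{eq:CM}. Covering the disk of radius $\sigma/4$ costs only the factor $C(1/4)<1.55$. No assumption is made on normality or on the numerical range. Theorem~\ref{thm:sharp} shows that the constant and the radius are optimal, and Theorem~\ref{thm:herm} gives a larger radius and a $k$-independent factor for Hermitian matrices.

We work with polynomials. Let $\mathcal{P}_k$ be the space of polynomials of degree at most $k$, with the inner product whose norm is $\|R\|:=\|R(\vec{A})\vec{b}\|_2$. The polynomials $p_0,\ldots,p_k$ defined by $\vec{q}_{j+1}=p_j(\vec{A})\vec{b}$ are orthonormal, and the zeros of $p_j$ are the Ritz values at step $j$. Put
\[
N_j(z):=\Big(\sum_{i=0}^{j}|p_i(z)|^2\Big)^{1/2}=\max\{|R(z)|:R\in\mathcal{P}_j,\ \|R\|=1\}.
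\]
The residuals for \eqref{eq:shifted} of vectors in $\mathcal{K}_j$ are the vectors $R(\vec{A})\vec{b}$ with $R\in\mathcal{P}_j$ and $R(z)=1$. FOM selects $R=p_j/p_j(z)$, and GMRES selects the $R$ of least norm. This gives the known identities (cf.\ \cite[Theorem 3.12]{meuranttebbens})
\begin{equation}\label{eq:norms}
\|\rF_j(z)\|_2=\frac{1}{|p_j(z)|},\qquad \|\rG_j(z)\|_2=\frac{1}{N_j(z)}.
\end{equation}
The quantity to be bounded is therefore
\[
\Lambda_{j,k}(\rho):=\sup_{|z|\le\rho\sigma}\frac{\|\rF_j(z)\|_2}{\|\rG_k(z)\|_2}=\sup_{|z|\le\rho\sigma}\frac{N_k(z)}{|p_j(z)|}.
\]
It is unchanged when $\vec{A}$ is scaled, so in all proofs we take $\sigma=1$.

Both $p_j$ and $N_k$ can vary over the disk by factors exponential in $k$. We remove this variation by dividing by the normalized GMRES residual polynomial of the unshifted system,
\[
u_k(z):=\frac{1}{N_k(0)}\sum_{j=0}^k\overline{p_j(0)}\,p_j(z).
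\]
The next lemma adapts Hitt's division argument for nearly invariant subspaces \cite{hitt}.

\begin{lemma}\label{lem:division}
Let $\sigma=1$ and $k\ge0$. Then $u_k$ has no zeros in $|z|<1$. For every $R\in\mathcal{P}_k$, the Taylor coefficients $c_n(R)$ of $R/u_k$ at the origin satisfy
\begin{equation}\label{eq:contractive}
\sum_{n=0}^\infty|c_n(R)|^2\le\|R\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:uN}
\sqrt{1-|z|^2}\;N_k(z)\le|u_k(z)|\le N_k(z),\qquad |z|<1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|u_k\|=1$, $u_k(0)=N_k(0)$, and $\langle R,u_k\rangle=R(0)/u_k(0)$ for $R\in\mathcal{P}_k$. Hence $R-\langle R,u_k\rangle u_k$ is orthogonal to $u_k$ and vanishes at the origin. Starting from $R_0=R$, we may thus define $c_n$ and $R_{n+1}\in\mathcal{P}_k$ by
\[
c_n=\langle R_n,u_k\rangle,\qquad R_n(z)=c_nu_k(z)+zR_{n+1}(z).
\]
Since $\|\vec{A}\vec{x}\|_2\ge\|\vec{x}\|_2$ for all $\vec{x}$,
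\[
\|R_n\|^2=|c_n|^2+\|zR_{n+1}\|^2\ge|c_n|^2+\|R_{n+1}\|^2 .
\]
It follows that $\sum_n|c_n|^2\le\|R\|^2$ and that $|R_n(z)|\le N_k(z)\|R\|$ for all $n$. For $|z|<1$, letting $n\to\infty$ in
\[
R(z)=u_k(z)\sum_{i<n}c_iz^i+z^nR_n(z)
\]
gives $R(z)=u_k(z)\sum_i c_iz^i$. The choice $R=1$ shows that $u_k(z)\ne0$, and \eqref{eq:contractive} follows. By the Cauchy--Schwarz inequality, $|R(z)|\le|u_k(z)|\,\|R\|/\sqrt{1-|z|^2}$. Maximizing over $R$ proves the first inequality in \eqref{eq:uN}. The second holds because $\|u_k\|=1$.
\end{proof}

We also need an averaging inequality. If $\vec{x},\vec{y}\in\mathbb{C}^\ell$ and $\|\vec{x}\|_2>\|\vec{y}\|_2$, then
\begin{equation}\label{eq:average}
\max_j\,(|x_j|-|y_j|)\ge\frac{\|\vec{x}\|_2-\|\vec{y}\|_2}{\sqrt{\ell}} .
\end{equation}
Indeed, the maximum $d$ is positive, and $|x_j|\le|y_j|+d$ for all $j$ implies $\|\vec{x}\|_2\le\|\vec{y}\|_2+d\sqrt{\ell}$.

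\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:contractive}, each $c_n$ is a linear functional of norm at most one on $\mathcal{P}_k$. As the $p_j$ are orthonormal,
\[
\sum_{j=0}^k|c_n(p_j)|^2\le1\qquad\text{for every } n\ge0 .
\]
For $0\le j\le k$ set
\[
x_j=|c_0(p_j)|=\frac{|p_j(0)|}{N_k(0)},\qquad y_j=\sum_{n\ge1}\rho^n|c_n(p_j)| .
\]
Then $\|\vec{x}\|_2=1$, and the triangle inequality gives $\|\vec{y}\|_2\le\sum_{n\ge1}\rho^n=\rho/(1-\rho)<1$. By \eqref{eq:average}, some index $j$ satisfies
\[
x_j-y_j\ge\frac{1-2\rho}{(1-\rho)\sqrt{k+1}} .
\]
For this $j$ and every $|z|\le\rho$, the Taylor expansion of $p_j/u_k$ and \eqref{eq:uN} give
\[
|p_j(z)|\ge(x_j-y_j)\,|u_k(z)|\ge\frac{(1-2\rho)\sqrt{1-\rho^2}}{(1-\rho)\sqrt{k+1}}\,N_k(z)=\frac{N_k(z)}{C(\rho)\sqrt{k+1}} .
\]
In view of \eqref{eq:norms}, this is the assertion.
\end{proof}

The proof estimates a Taylor series by the absolute values of its terms. The next theorem shows that, in the worst case, nothing is lost in doing so. Let $\Lambda_k(\rho)$ be the supremum of $\min_{0\le j\le k}\Lambda_{j,k}(\rho)$ over all complex pairs $(\vec{A},\vec{b})$ that satisfy our standing assumptions.

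\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $0\le\rho<1/2$, then $\Lambda_k(\rho)/\sqrt{k+1}\to C(\rho)$ as $k\to\infty$.
\item[(b)] $\Lambda_k(1/2)/\sqrt{k+1}\to\infty$ as $k\to\infty$.
\item[(c)] If $1/2<\rho<1$, there are $\gamma>1$ and $j_0$, depending only on $\rho$, such that $\Lambda_k(\rho)\ge\gamma^{k-j_0}$ for every $k\geq 1$. This is witnessed by a pair $(\vec{A},\vec{b})$ for which every step $j_0\le j\le k$ has a Ritz value in $|z|<\rho\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct examples in which $p_j(z)$ is close to a multiple of $h(\omega^jz)$, where $|\omega|=1$ and
\[
h(z):=1-\sum_{n\ge1}z^n=\frac{1-2z}{1-z}.
\]
Vectors of length $k+1$ are indexed by $0,\ldots,k$.

\emph{Step 1: prescribing the polynomials.}
Let $\vec{B}$ be a strictly upper triangular matrix of order $k+1$ with $\|\vec{B}\|_2\le1$ and no zero on its first superdiagonal. Let $\vec{v}$ be a row vector with $v_0\ne0$, and define
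\begin{equation}\label{eq:realize}
\vec{p}(z)=[p_0(z),\ldots,p_k(z)]:=\vec{v}(\vec{I}-z\vec{B})^{-1}.
\end{equation}
We claim that, up to factors of modulus one, these are the orthonormal polynomials of a pair $(\vec{A},\vec{b})$ with $\sigma=1$.

The identity $\vec{p}(z)=\vec{v}+z\vec{p}(z)\vec{B}$ shows that $\deg p_j=j$. Give $\mathcal{P}_k$ the inner product that makes the $p_j$ orthonormal. If $R=\vec{p}\,\vec{x}$ vanishes at $0$, then $\vec{v}\vec{x}=0$ and $R/z=\vec{p}\,\vec{B}\vec{x}$, so $\|R/z\|\le\|R\|$. Hence multiplication by $z$ does not decrease norms on $\mathcal{P}_{k-1}$. Define $\vec{A}$ on $\mathcal{P}_k$ to be multiplication by $z$ on $\mathcal{P}_{k-1}$, and let $\vec{A}p_k$ be a unit vector orthogonal to $z\mathcal{P}_{k-1}$. Then $\sigma=1$. If $\vec{b}$ is the constant polynomial $1$, then $R(\vec{A})\vec{b}=R$ for all $R\in\mathcal{P}_k$. This proves the claim.

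\emph{Step 2: the choice of $\vec{B}$.}
Take $0<\theta<1$ with $\theta/\pi$ irrational, and put
\[
\omega=e^{\mathrm{i}\theta},\qquad a=1-\theta^2,\qquad F(s)=s\,\frac{a-s}{1-as}.
\]
The function $F$ is a finite Blaschke product. Let $L=\max_{|s|\le1}|F'(s)|$, which depends only on $\theta$. Let $\vec{S}$ have ones on its first superdiagonal and zeros elsewhere, let $\vec{D}=\operatorname{diag}(1,\omega,\ldots,\omega^k)$, and set
\[
\vec{B}=F(\vec{S})\vec{D}.
\]
This matrix is strictly upper triangular with superdiagonal entries $a\omega^j$. By von Neumann's inequality, $\|G(\vec{S})\|_2\le\max_{|s|\le1}|G(s)|$ for every $G$ analytic on the closed unit disk. In particular $\|\vec{B}\|_2\le1$. Since $\vec{D}\vec{S}=\omega^{-1}\vec{S}\vec{D}$,
\[
\vec{B}^n=F_n(\vec{S})\vec{D}^n,\qquad F_n(s):=\prod_{l=0}^{n-1}F(\omega^{-l}s),\qquad F_0:=1 .
\]

For $0<\lambda\le1$ write $F_n(s)-F_n(\lambda)=(s-\lambda)G_n(s)$. On the closed unit disk $|F_n'|\le nL$, and so $|G_n|\le nL$. Therefore
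\[
\|\vec{v}\vec{B}^n-F_n(\lambda)\vec{v}\vec{D}^n\|_2\le nL\,\|\vec{v}\vec{S}-\lambda\vec{v}\|_2 .
\]
Put $h_\lambda(z):=\sum_{n\ge0}F_n(\lambda)z^n$. Expanding \eqref{eq:realize} in powers of $z$, we obtain for $|z|\le\rho<1$
\begin{equation}\label{eq:approx}
\Big(\sum_{j=0}^k\big|p_j(z)-v_jh_\lambda(\omega^jz)\big|^2\Big)^{1/2}\le\frac{L\rho}{(1-\rho)^2}\,\|\vec{v}\vec{S}-\lambda\vec{v}\|_2 .
\end{equation}

Next, $F(1)=-1$ and
\[
\frac{F(s)}{s}=1-\theta^2\,\frac{1+s}{1-as}.
\]
Because $|1-a\omega^{-l}|\ge a|\sin l\theta|$, we have $F(\omega^{-l})\to1$ as $\theta\to0$ for each fixed $l\ge1$. Thus $F_n(1)\to-1$ for each $n\ge1$. As $|F_n(\lambda)|\le1$, dominated convergence shows that, uniformly on $|z|\le\rho$,
\begin{equation}\label{eq:limits}
h_1\to h\quad(\theta\to0),\qquad\qquad h_\lambda\to h_1\quad(\lambda\to1,\ \theta\text{ fixed}).
\end{equation}

\emph{Step 3: proof of (a) and (b).}
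Let $\rho<1/2$, and fix $\theta$ small enough that $h_1(\rho)\ne0$. Take
\[
\lambda=1,\qquad M=\lceil\sqrt{k}\,\rceil,\qquad v_j=\min\{1,(j+1)/M\}.
\]
Then $\|\vec{v}\vec{S}-\vec{v}\|_2=M^{-1/2}$, so the right side of \eqref{eq:approx} is $o(1)$ as $k\to\infty$.

The powers of $\omega$ are equidistributed on the unit circle, and $|F_n(1)|=1$. By Weyl's theorem and Parseval's identity,
\[
\frac1{k+1}\sum_{j=0}^k|h_1(\omega^jz)|^2\to\sum_{n\ge0}\rho^{2n}=\frac1{1-\rho^2},
\]
uniformly on $|z|=\rho$. Only $o(k)$ of the $v_j$ differ from $1$. Hence \eqref{eq:approx} gives
\[
N_k(z)=(1+o(1))\sqrt{\frac{k+1}{1-\rho^2}}
\]
uniformly on this circle. It also gives $|p_j(\rho\omega^{-j})|\le|h_1(\rho)|+o(1)$, uniformly in $0\le j\le k$. Testing step $j$ at the shift $\rho\omega^{-j}$, we find
\[
\liminf_{k\to\infty}\frac{\Lambda_k(\rho)}{\sqrt{k+1}}\ge\frac{1}{\sqrt{1-\rho^2}\,|h_1(\rho)|}.
\]
By \eqref{eq:limits}, the right side tends to $C(\rho)$ as $\theta\to0$. Together with Theorem~\ref{thm:main} this proves (a). Part (b) follows because $\Lambda_k$ is nondecreasing in $\rho$ and $C(\rho)\to\infty$ as $\rho\to1/2$.

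\emph{Step 4: proof of (c).}
Let $1/2<\rho<1$ and $\mu=\min_{|z|=\rho}|h(z)|>0$. By \eqref{eq:limits} we can fix $\theta$, and then $\lambda<1$, so that $|h_\lambda-h|<\mu/2$ on $|z|=\rho$. Take $v_j=\lambda^{-j}$. Then $\vec{v}\vec{S}-\lambda\vec{v}=[-\lambda,0,\ldots,0]$, and \eqref{eq:approx} yields
\[
|\lambda^jp_j(z)-h(\omega^jz)|<\frac{\mu}{2}+\frac{\lambda^jL\rho}{(1-\rho)^2},\qquad |z|=\rho .
\]
There is a $j_0$, independent of $k$, such that the right side is less than $\mu$ for $j\ge j_0$. The function $h(\omega^jz)$ vanishes at $z=\omega^{-j}/2$. By Rouch\'e's theorem, $p_j$ has a zero in $|z|<\rho$, and so $\Lambda_{j,k}(\rho)=\infty$ for $j_0\le j\le k$. For the remaining indices $j<j_0$,
\[
\Lambda_{j,k}(\rho)\ge\frac{|p_k(0)|}{|p_j(0)|}=\lambda^{-(k-j)}\ge\lambda^{-(k-j_0)} .
\]
This proves (c) with $\gamma=1/\lambda$.
\end{proof}

These examples are complex, and we claim no bound on their condition numbers. Hermitian matrices behave better in two respects. The disk may come arbitrarily close to the spectrum, and the factor stays bounded as $k$ grows. The second point improves \eqref{eq:CM} even without shifts, once $k$ is large compared with $\kappa$.

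\begin{theorem}\label{thm:herm}
For each $0\le\rho<1$ there is a constant $C_{\mathrm H}(\rho)$, depending only on $\rho$, with the following property. If $\vec{A}$ is Hermitian, then for every $k\ge1$ there is an index $0\le j\le k$ such that
\[
\|\rF_j(z)\|_2\le C_{\mathrm H}(\rho)\,\sqrt{\min\{k+1,\kappa\}}\;\|\rG_k(z)\|_2
\qquad\text{for all } |z|\le\rho\sigma .
\]
If $\vec{A}$ is also definite, $\kappa$ may be replaced by $\sqrt{\kappa}$.
\end{theorem}

\begin{proof}
The polynomials $p_j$ are now real. Put $\eta=(1-\rho)/4$ and
\[
\nu_j(z):=\frac{N_j(z)}{N_k(z)},\qquad J:=\{0\le j\le k:\ \max\{\nu_j(\rho),\nu_j(-\rho)\}>\eta\}.
\]
Since $\nu_j$ is nondecreasing in $j$ and $\nu_k=1$, we have $J=\{k-\ell+1,\ldots,k\}$ for some $1\le\ell\le k+1$. We will choose $j$ from $J$.

\emph{Step 1: a lower bound for $\nu_j$.}
Let $\rho_1=(1+\rho)/2$ and $\beta=\sqrt{1-\rho_1^2}$. By Lemma~\ref{lem:division}, applied at steps $j$ and $k$, the function $\psi=u_j/u_k$ is analytic and zero-free in the unit disk, and
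\[
\beta^2\nu_j(z)\le\beta|\psi(z)|\le\nu_j(z)\le1,\qquad |z|\le\rho_1 .
\]
So $-\log(\beta|\psi|)$ is harmonic and nonnegative in $|z|<\rho_1$. If $j\in J$, it is at most $-\log(\beta^2\eta)$ at one of the points $\pm\rho$. Harnack's inequality then gives
\begin{equation}\label{eq:harnack}
\nu_j(z)\ge\eta':=(\beta^2\eta)^{(\rho_1+\rho)^2/(\rho_1-\rho)^2},\qquad j\in J,\quad|z|\le\rho .
\end{equation}

\emph{Step 2: the size of $J$.}
By \eqref{eq:norms}, $\nu_{k-\ell+1}(0)$ is the factor by which the last $\ell-1$ steps of GMRES reduce the unshifted residual norm. It is at most $\|R(\vec{A})\|_2$ for any $R\in\mathcal{P}_{\ell-1}$ with $R(0)=1$. Using a Chebyshev polynomial in $\vec{A}^2$, whose spectrum lies in $[1,\kappa^2]$, we get
\[
\eta'\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor(\ell-1)/2\rfloor}\le2e^{-(\ell-2)/\kappa}.
\]
Hence $\ell\le2+\kappa\log(2/\eta')$. If $\vec{A}$ is definite, a Chebyshev polynomial in $\vec{A}$ gives $\eta'\le2e^{-2(\ell-1)/\sqrt{\kappa}}$, and so $\ell\le1+\tfrac12\sqrt{\kappa}\log(2/\eta')$.

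\emph{Step 3: an index that is good at both $\pm\rho$.}
The matrix $\vec{T}=\vec{Q}_{k+1}^*\vec{A}^{-1}\vec{Q}_{k+1}$ has entries $\vec{b}^*p_i(\vec{A})\vec{A}^{-1}p_j(\vec{A})\vec{b}$. It is real and symmetric, and $\|\vec{T}\|_2\le1$. Let $\vec{E}$ consist of the first $k$ columns of the identity of order $k+1$, and let $\vec{p}=[p_0,\ldots,p_k]$. The Arnoldi relation gives
\[
\vec{T}\vec{H}_{k+1,k}=\vec{E},\qquad \vec{p}(x)\vec{H}_{k+1,k}=x\,\vec{p}(x)\vec{E}.
\]
Thus $\vec{p}(x)(\vec{I}-x\vec{T})$ lies in the left null space of $\vec{H}_{k+1,k}$, which is spanned by $\vec{p}(0)$. For $-1<x<1$ it follows that
\[
\vec{p}(x)=\alpha(x)\,\vec{p}(0)(\vec{I}-x\vec{T})^{-1}.
\]
The function $\alpha$ is real, continuous and nonzero, with $\alpha(0)=1$, so it is positive.

Let $\vec{w}$ be the unit vector in the direction of $\vec{p}(0)(\vec{I}-\rho^2\vec{T}^2)^{-1}$, and let $\vec{y}=\rho\,\vec{w}\vec{T}$. Then $\vec{p}(\pm\rho)$ is a positive multiple of $\vec{w}\pm\vec{y}$. Also $\|\vec{y}\|_2\le\rho$ and $\|\vec{w}\pm\vec{y}\|_2\le2$. By the definition of $J$, the entries of $\vec{w}\pm\vec{y}$ outside $J$ form a vector of norm at most $2\eta$. The same is then true of their average $\vec{w}$. So the part of $\vec{w}$ indexed by $J$ has norm at least $1-2\eta=\rho+2\eta$.

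By \eqref{eq:average}, some $j\in J$ has $|w_j|-|y_j|\ge2\eta/\sqrt{\ell}$. For this $j$,
\begin{equation}\label{eq:endpoints}
p_j(\rho)\,p_j(-\rho)>0,\qquad \frac{N_k(\pm\rho)}{|p_j(\pm\rho)|}\le\frac{\sqrt{\ell}}{\eta}.
\end{equation}

\emph{Step 4: from $\pm\rho$ to the disk.}
The zeros $\theta_i$ of $p_j$ are real, and at most one of them lies in $(-1,1)$. Indeed, suppose that $p_j(x)=(x-\theta_1)(x-\theta_2)R(x)$ with $|\theta_1|,|\theta_2|<1$. Then $(\vec{A}-\theta_1\vec{I})(\vec{A}-\theta_2\vec{I})$ is positive definite, so $\langle p_j,R\rangle>0$, contrary to orthogonality. The sign condition in \eqref{eq:endpoints} therefore shows that no $\theta_i$ lies in $[-\rho,\rho]$.

For $j\ge1$, the Arnoldi relation reads
\[
[p_0(z),\ldots,p_{j-1}(z)](z\vec{I}-\vec{H}_j)=h_{j+1,j}\,p_j(z)\,\vec{e}_j^\T ,
\]
where $h_{j+1,j}$ is the subdiagonal Arnoldi coefficient. Diagonalizing the symmetric matrix $\vec{H}_j$ gives
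\[
\frac{N_j(z)^2}{|p_j(z)|^2}=1+\sum_{i=1}^j\frac{\gamma_i}{|z-\theta_i|^2},\qquad\gamma_i\ge0,
\]
which also holds for $j=0$. The right side does not decrease when $z$ is replaced by its real part, and it is convex on $[-\rho,\rho]$. Its maximum over $|z|\le\rho$ is therefore attained at $\rho$ or $-\rho$. By \eqref{eq:endpoints} and $N_j\le N_k$, this maximum is at most $\ell/\eta^2$. With \eqref{eq:harnack} we conclude that
\[
\frac{N_k(z)}{|p_j(z)|}=\frac{1}{\nu_j(z)}\,\frac{N_j(z)}{|p_j(z)|}\le\frac{\sqrt{\ell}}{\eta\,\eta'},\qquad|z|\le\rho .
\]
The bound $\ell\le k+1$ and those of Step 2 complete the proof.
\end{proof}

We have not optimized $C_{\mathrm H}(\rho)$, but the orders $\kappa^{1/2}$ and $\kappa^{1/4}$ cannot be lowered, even for $\rho=0$. To see this, let $\vec{J}$ be the tridiagonal matrix of order $k+1$ with off-diagonal entries $1$ and diagonal $(1,0,\ldots,0)$, and let $\vec{b}=\vec{e}_1$. The eigenvalues of $\vec{J}$ are $2\cos\frac{(2i-1)\pi}{2k+3}$ for $1\le i\le k+1$. Hence $\kappa(\vec{J})\le2k+3$, and $2\vec{I}-\vec{J}$ is positive definite with $\kappa(2\vec{I}-\vec{J})\le(2k+3)^2$. For both matrices the three-term recurrence gives $|p_j(0)|=1$ for all $j$. So $\min_j\Lambda_{j,k}(0)=\sqrt{k+1}$, which is at least $\kappa^{1/2}/\sqrt3$ for the first matrix and $\kappa^{1/4}/\sqrt3$ for the second.

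\section{Discussion}

\subsection{Past work}

The relation between FOM and GMRES residuals for a single system goes back to \cite{brown,cullumgreenbaum}; see also \cite{meuranttebbens}. The closest predecessor of Theorem~\ref{thm:main} is \eqref{eq:CM}. Its proof in \cite{chenmeurant} picks the largest of the numbers $|p_j(0)|$, and the selection by \eqref{eq:average} extends that idea. Earlier bounds on the overall convergence of FOM \cite{gdk,cgmm} concern one symmetric system and compare with polynomial approximation on intervals. FOM and GMRES for shifted families are studied in \cite{simoncini,frommerglassner}, with an emphasis on collinear residuals and restarting.

Zero-free neighborhoods also appear in the theory of orthogonal polynomials. Denisov and Simon \cite{denisovsimon} show, in the Hermitian setting, that one of any two consecutive polynomials has no zero near a given point outside the spectrum. In our notation the guaranteed radius is of order $\sigma/\kappa$. Related local convergence results for subsequences, for tridiagonal operators, are discussed in \cite{beckermann}. In Theorems~\ref{thm:main} and~\ref{thm:herm} the index is chosen from a longer range. In return the radius is a fixed fraction of $\sigma$, the residuals are compared with the optimal ones, and Theorem~\ref{thm:main} needs no structure in $\vec{A}$.

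The iteration in Lemma~\ref{lem:division} is due to Hitt \cite{hitt}; see \cite{liangpartington} for versions in abstract Hilbert spaces. We are not aware of an earlier use of it for comparing FOM with GMRES, nor of earlier statements of Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:herm}.

\subsection{Error norm}

For $|z|\le\rho\sigma$ with $\rho<1$, the singular values of $\vec{A}-z\vec{I}$ lie between $(1-\rho)\sigma$ and $(\kappa+\rho)\sigma$. Writing $\vec{x}(z)$ for the solution of \eqref{eq:shifted}, we obtain
\[
\|\vec{x}(z)-\vec{x}_j^{\mathrm F}(z)\|_2\le\Lambda_{j,k}(\rho)\,\frac{\kappa+\rho}{1-\rho}\,\min_{\vec{x}\in\mathcal{K}_k}\|\vec{x}(z)-\vec{x}\|_2 .
\]
The index supplied by Theorem~\ref{thm:main} or~\ref{thm:herm} is thus near-optimal in the error norm as well, throughout the disk. The functions $N_k/|p_j|$ are determined by $\vec{H}_{k+1,k}$, so comparing the indices on a given disk requires no further products with $\vec{A}$.

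\subsection{Connection to matrix functions}\label{sec:fAb}

The Arnoldi approximation to $f(\vec{A})\vec{b}$ is $\vec{f}_j:=\|\vec{b}\|_2\vec{Q}_jf(\vec{H}_j)\vec{e}_1$, with $\vec{f}_0:=\vec{0}$. Chen and Meurant observe that its error appears to follow the optimal error in an overall sense, and \eqref{eq:CM} confirms this for $f(x)=1/x$. The survey \cite{survey} records the extension to other functions as a conjecture. Having one index for all shifts lets us prove it for rational functions with poles inside the disk.

\begin{corollary}\label{cor:rational}
Let $0\le\tau<\rho<1$, and let $j\le k$ satisfy $\Lambda_{j,k}(\rho)<\infty$. Let $f=g/q$, where $g$ and $q$ are polynomials with $\deg g<\deg q=m\le k+1$, and all zeros of $q$ lie in $|z|\le\tau\sigma$. Then $\vec{f}_j$ is defined and
\[
\|f(\vec{A})\vec{b}-\vec{f}_j\|_2\le\Lambda_{j,k}(\rho)\,\frac{\rho}{1-\rho}\Big(\frac{\kappa+\tau}{\rho-\tau}\Big)^m\min_{\vec{x}\in\mathcal{K}_{k-m+1}}\|f(\vec{A})\vec{b}-\vec{x}\|_2 .
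\]
If $\rho<1/2$, one index $j$, independent of $f$, has $\Lambda_{j,k}(\rho)\le C(\rho)\sqrt{k+1}$. If $\vec{A}$ is Hermitian and $\rho<1$, one such index has $\Lambda_{j,k}(\rho)\le C_{\mathrm H}(\rho)\sqrt{\min\{k+1,\kappa\}}$.
\end{corollary}

\begin{proof}
Take $\sigma=1$ and $q$ monic. The polynomial $p_j$ has no zero in $|z|\le\rho$, so $f(\vec{H}_j)$ is defined. We have $\vec{f}_j=Y_j(\vec{A})\vec{b}$, where $Y_j$ is the Hermite interpolant of degree less than $j$ to $f$ at the zeros of $p_j$ \cite{saad92}, and $Y_0=0$. Hence
\[
g-qY_j=p_js\qquad\text{with}\quad\deg s<m .
\]
Let $\vec{x}=Y(\vec{A})\vec{b}\in\mathcal{K}_{k-m+1}$ with $\deg Y\le k-m$, and put $R=g-qY\in\mathcal{P}_k$. Then
\[
\frac{s}{q}-\frac{R}{p_jq}=\frac{Y-Y_j}{p_j}
\]
is analytic on $|z|\le\rho$. The function $s/q$ vanishes at infinity and has all its poles in $|z|<\rho$, while the spectrum of $\vec{A}$ lies in $|z|\ge1$. Cauchy's formula therefore gives
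\[
f(\vec{A})\vec{b}-\vec{f}_j=\frac{s}{q}(\vec{A})\,\vec{q}_{j+1}
=\frac1{2\pi\mathrm{i}}\oint_{|z|=\rho}\frac{R(z)}{p_j(z)q(z)}\,(\vec{A}-z\vec{I})^{-1}\vec{q}_{j+1}\,\mathrm{d}z .
\]
On the contour,
\[
\frac{|R(z)|}{|p_j(z)|}\le\Lambda_{j,k}(\rho)\|R\|,\qquad|q(z)|\ge(\rho-\tau)^m,\qquad\|(\vec{A}-z\vec{I})^{-1}\|_2\le\frac1{1-\rho}.
\]
Finally, $\|R\|=\|q(\vec{A})(f(\vec{A})\vec{b}-\vec{x})\|_2\le(\kappa+\tau)^m\|f(\vec{A})\vec{b}-\vec{x}\|_2$. This proves the bound. The last two assertions are Theorems~\ref{thm:main} and~\ref{thm:herm}.
\end{proof}

For $f(x)=1/x$, taking $\tau=0$ and letting $\rho\to0$ recovers the factor $\kappa\sqrt{k+1}$ of the error bound in \cite{chenmeurant}. For $f(x)=x^{-m}$ with $2\le m\le k+1$, the choice $\tau=0$ and $\rho=(m-1)/(2m)$ gives, for \emph{every} nonsingular $\vec{A}$,
\[
\min_{0\le j\le k}\|\vec{A}^{-m}\vec{b}-\vec{f}_j\|_2\le2m\,(2\kappa)^m\sqrt{k+1}\,\min_{\vec{x}\in\mathcal{K}_{k-m+1}}\|\vec{A}^{-m}\vec{b}-\vec{x}\|_2 ,
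\]
where undefined iterates are left out of the minimum. The comparison space cannot be enlarged in general. If $\vec{A}$ is the cyclic shift of order $m$, $\vec{b}=\vec{e}_1$ and $k=m-1$, then $\vec{A}^{-m}\vec{b}=\vec{b}\in\mathcal{K}_{k-m+2}$, while $\vec{H}_1,\ldots,\vec{H}_k$ are all singular.

Amsel et al.\ \cite{amsel} obtain the same comparison space for symmetric $\vec{A}$ and real poles outside the interval containing the spectrum, also with a factor exponential in $m$. In that setting their bound holds at every step, and they ask for bounds that explain the behavior with interior poles. Near-optimality at every step is also known for Stieltjes functions of Hermitian positive definite matrices \cite{schweitzer}, with an optimal constant \cite{chenpersson}. Corollary~\ref{cor:rational} concerns only a well-chosen step, but it allows non-Hermitian matrices and poles inside the numerical range. For Hermitian $\vec{A}$ it covers any number of poles in one spectral gap, after translating the midpoint of the gap to the origin.

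\section{Conclusion}

The near-optimality of FOM holds at one common step for all shifts in a disk of radius $\rho\sigma$ whenever $\rho<1/2$. Over complex matrices, the factor $C(\rho)\sqrt{k+1}$ is asymptotically exact, and a larger disk can force exponential growth. For Hermitian matrices, any $\rho<1$ is allowed and the factor is bounded independently of $k$. We have not determined the growth of $\Lambda_k(1/2)$, or whether the critical radius remains $\sigma/2$ for real nonsymmetric matrices.

\end{document}
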